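# Action Gaps under Exploration in Continuous-Time Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Holding an action for $h$ units of time moves a policy's return distribution by at most order $h^{1/2}$ in every Wasserstein distance. Wiltzer, Bellemare, Meger, Shafto, and Jhaveri proved this bound and showed that it is attained. Under the same Lipschitz hypotheses, we prove that the order $h^{1/2}$ can arise only from noise in directions that the policy does not explore. All other effects are $O(h\sqrt{\log(1/h)})$, and the distance is $O(h)$ if the policy's diffusion is nondegenerate at the current state. The constants are dimension-free, and among dimension-free bounds each of the three orders is optimal. We also settle those authors' question of whether the $h^{-1/2}$-rescaled superiority distribution has a unique limit. It need not, even for smooth data. For regular data and return distributions with no singular continuous part, the limit exists, and we compute it.

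## 1 Introduction

In continuous-time reinforcement learning (RL), an action held for a short time $h$ changes the expected return by order $h$. Advantage-based methods compensate by dividing differences of action values by $h$ [5, 11, 15]. Wiltzer et al. [16] studied the corresponding problem for return distributions. Their main theorem bounds the Wasserstein effect of an action by a multiple of $h^{1/2}$, and they give an example attaining this order. On this basis they rescale their distributional advantage, the *superiority*, by $h^{-1/2}$. To our knowledge, theirs is the best bound available.

In their example, the policy is noiseless and the action injects noise. We show that the slow rate requires a mismatch of this kind. We make three contributions.

**A Refined Collapse Rate.** We bound the effect of an action by the noise in unexplored directions plus $h\sqrt{\log(1/h)}$. This contains the bound of [16] and needs no additional smoothness. It improves $h^{1/2}$ to $h$ for nondegenerate policies. For $\varepsilon$-greedy policies in time-homogeneous environments, however degenerate, it gives $h\sqrt{\log(1/h)}$.

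**Matching Lower Bounds.** We show that each term of the bound is attained. In particular, no dimension-free estimate can omit the logarithm.

**Limits of the Superiority.** For regular data and return distributions with no singular continuous part, we find the limit of the rescaled superiority, and with it the exact coefficient of $h^{1/2}$. Only atoms contribute. We then give a smooth example with uncountably many subsequential limits, which answers the question in [16, Remark B.6].

## 2 Setting

**Notation:** We write $|\cdot|$ for the Euclidean and Frobenius norms, $|\cdot|_{\rm op}$ for the operator norm, $A^+$ for the pseudoinverse, and $\|\cdot\|_p$ for the $L^p$ norm. The standard normal CDF is $\Phi$. A law $\mu$ on $\mathbb R$ has CDF $F_\mu$ and quantile function $F_\mu^{-1}$. For $p\in[1,\infty)$,
$$W_p(\mu,\nu)=\|F_\mu^{-1}-F_\nu^{-1}\|_{L^p(0,1)},\qquad W_1(\mu,\nu)=\|F_\mu-F_\nu\|_{L^1(\mathbb R)}.$$
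Inside $W_p$ and $F$, a random variable stands for its law.

### 2.1 Continuous-Time RL

We use the model of [16], with state space $\mathbb R^n$, action space $\mathsf A$, horizon $T$, and discount $\gamma\in(0,1]$. Under action $a$, the state of the Markov decision process (MDP) solves
$$dX_s=b(s,X_s,a)\,ds+\sigma(s,X_s,a)\,dB_s.$$
Under a policy $\pi$, the coefficients become
$$b^\pi(s,y)=\int b(s,y,a)\,\pi(da\mid s,y),\qquad \sigma^\pi(s,y)=\Big(\int\sigma\sigma^\top(s,y,a)\,\pi(da\mid s,y)\Big)^{1/2}.$$
The return of $\pi$ from $X_t=x$ is
$$G^\pi(t,x)=\int_t^T\gamma^{s-t}r(s,X_s)\,ds+\gamma^{T-t}f(X_T).$$

Fix $(t,x)$ with $t<T$. Let $\eta$ be the law of $G^\pi(t,x)$. Let $\zeta_h(a)$ be the law of the return when $a$ is played on $[t,t+h)$ and $\pi$ afterwards. For discrete $\mathsf A$, the *distributional action gap* is
$$\operatorname{gap}_p(h)=\min_{a\ne a'}W_p(\zeta_h(a),\zeta_h(a'))\le 2\sup_aW_p(\zeta_h(a),\eta).$$

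The hypotheses of [16, Theorem 3.7] are in force throughout.

**Assumption 2.1.** The horizon is finite. The functions $b,\sigma,b^\pi,\sigma^\pi,r,f$ are measurable and $K$-Lipschitz in state, uniformly in their other arguments, and $|b(s,y,a)|+|\sigma(s,y,a)|\le K(1+|y|)$. The function $r(\cdot,0)$ is integrable, so that returns are defined.

That theorem states that
$$W_p(\zeta_h(a),\eta)\le Ch^{1/2}.\tag{2.1}$$

## 3 The Distributional Action Gap under Exploration

In this section we refine (2.1) and show that the refinement is sharp. All proofs are in Appendix B. We first describe the directions in which the policy supplies noise of its own.

**Definition 3.1.** Let $E\subset\mathbb R^n$ be a subspace with orthogonal projection $\Pi$, and put $\Pi^\perp=I-\Pi$. We call $E$ *$\Lambda$-explored* at $(t,x)$ if some measurable $R:[t,T]\to\mathbb R^{n\times n}$ satisfies
$$|R(s)|_{\rm op}\le\Lambda,\qquad|\sigma^\pi(s,x)R(s)-\Pi|_{\rm op}\le\Lambda\sqrt{s-t}.$$
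The associated *unexplored noise* is
$$u_h(a)=\Big(\int_t^{t+h}|\Pi^\perp\sigma(s,x,a)|^2+|\Pi^\perp\sigma^\pi(s,x)|^2\,ds\Big)^{1/2}.$$

Both notions involve the coefficients at the single state $x$ only.

**Theorem 3.2.** *Let $E$ be $\Lambda$-explored at $(t,x)$, and let $p\in[1,\infty)$. For every action $a$ and every $0<h\le\min\{1/2,(T-t)/4\}$,*
$$W_p(\zeta_h(a),\eta)\le C\Big(u_h(a)+h\sqrt{\log(1/h)}\Big).\tag{3.1}$$
*If moreover $\Pi^\perp\sigma^\pi$ vanishes identically, then*
$$W_p(\zeta_h(a),\eta)\le C\big(u_h(a)+h\big).\tag{3.2}$$
*The constant depends only on $p,K,\Lambda,T-t$, and $|x|$. In particular, it does not depend on $n$.*

The subspace $\{0\}$ is always explored, and $u_h(a)\le2K(1+|x|)h^{1/2}$. So (3.1) implies (2.1). In two common situations it gives much more.

**Corollary 3.3.** *The following bounds hold for all actions and all $p\in[1,\infty)$.*

1. *If $\sigma^\pi(s,x)\succeq\lambda I$ for $s\in[t,t+\delta]$, where $\lambda,\delta>0$, then $W_p(\zeta_h(a),\eta)=O(h)$.*
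2. *Suppose $\mathsf A$ is finite and that, for all $a$ and $s\ge t$, we have $\pi(a\mid s,x)\ge\varepsilon>0$ and $|\sigma(s,x,a)-\sigma(t,x,a)|\le K\sqrt{s-t}$. Then $W_p(\zeta_h(a),\eta)=O(h\sqrt{\log(1/h)})$.*

Part 1 covers uniformly elliptic MDPs, including the class in [16, Appendix A.2]. Since $W_p$ dominates the difference of means, $\operatorname{gap}_p(h)$ then has exact order $h$ whenever the ordinary action gap does.

The next result shows that no term in Theorem 3.2 can be reduced.

**Theorem 3.4.** *Let $t=0$, $x=0$, $T=\gamma=1$, and $\mathsf A=\{0,1\}$. There is a universal $c>0$ such that the following hold for all $p\ge1$.*

1. *For every subspace $E$ and matrix $S$, there are an MDP with $\sigma(\cdot,\cdot,1)\equiv S$ and a policy for which $E$ is $1$-explored, $\Pi^\perp\sigma^\pi\equiv0$, and $\operatorname{gap}_p(h)\ge c\,u_h(1)=c\,|\Pi^\perp S|\,h^{1/2}$.*
2. *For every $h=2^{-L}$ with integer $L\ge2$, there are an MDP in dimension $L+1$, a policy, and a subspace with $K=2$, $\Lambda=1$, $u_h\equiv0$, and $\operatorname{gap}_p(h)\ge c\,h\sqrt{\log(1/h)}$.*
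3. *There is an MDP with $n=1$ and $\sigma\equiv1$, and a policy, for which $\operatorname{gap}_p(h)=h$.*

## 4 Limits of the Distributional Superiority

The *$q$-rescaled superiority* $\psi_{h,q}(a)$ of [16] is the law of
$$h^{-q}\big(F^{-1}_{\zeta_h(a)}-F^{-1}_\eta\big)$$
under the uniform measure on $(0,1)$. The $L^p$ norm of this function is $h^{-q}W_p(\zeta_h(a),\eta)$. Hence, in both cases of Corollary 3.3, $\psi_{h,q}(a)\to\delta_0$ for every $q<1$, including $q=1/2$. In the first case, all moments of $\psi_{h,1}(a)$ stay bounded.

In general, (2.1) makes the family $\psi_{h,1/2}(a)$ tight, and [16, Remark B.6] asks whether its subsequential limits agree. We first give conditions under which they do.

**Theorem 4.1.** *Suppose $b^\pi,\sigma^\pi,r,f$ are $C^1$ in state, and*
$$|\sigma^\pi(s,x)-\sigma^\pi(t,x)|+|\sigma(s,x,a)-\sigma(t,x,a)|\le K\sqrt{s-t}\qquad(s\ge t).$$
*Suppose also that $\eta$ has no singular continuous part, and let $\mathcal A$ be its set of atoms. Put*
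$$S_a=\mathbf 1_{\{G^\pi(t,x)\in\mathcal A\}}\,\big|\nabla_xG^\pi(t,x)\,\sigma(t,x,a)\big|,$$
*where the row vector $\nabla_xG^\pi$ is the derivative in $L^p$. Let $N$ be an independent standard normal variable. Then, for every $p\in[1,\infty)$, as $h\downarrow0$,*
$$\psi_{h,1/2}(a)\to\operatorname{law}(S_aN)\ \text{ in }W_p,\qquad h^{-1/2}W_p(\zeta_h(a),\eta)\to\|S_a\|_p\|N\|_p.$$

In particular, for such data the distance is $o(h^{1/2})$ whenever $\eta$ has a density, even if the action injects unexplored noise. The hypothesis on $\eta$ cannot be dropped.

**Theorem 4.2.** *There is an MDP in $\mathbb R^2$, with coefficients independent of time and state, $r=0$, and $f$ smooth with bounded derivatives, in which $\psi_{h,1/2}(a)$ has uncountably many subsequential limits as $h\downarrow0$, for a constant policy and some action $a$.*

## 5 An Illustration

Take $n=1$, $(t,x)=(0,0)$, $T=\gamma=1$, $b=r=0$, $f(y)=y$, and $\sigma=a\in\{0,1\}$. Let $\pi$ play action $1$ with probability $\varepsilon\le1/2$. Then $\eta$ and $\zeta_h(1)$ are centered Gaussians with variances $\varepsilon$ and $\varepsilon+(1-\varepsilon)h$, so
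$$W_2(\zeta_h(1),\eta)=\sqrt{\varepsilon+(1-\varepsilon)h}-\sqrt\varepsilon\asymp\min\{h^{1/2},\,h\varepsilon^{-1/2}\}.$$
At $\varepsilon=0$ these are the dynamics behind the lower bound in [16]. For $\varepsilon>0$, the order $h^{1/2}$ persists only while $h\gtrsim\varepsilon$.

## 6 Related Work

Order-$h$ expansions of expected returns are due to Tallec et al. [15] and Jia and Zhou [11], following Baird [5]. Jia [9] and Xie [17] develop risk-sensitive versions of $q$-learning. These works concern scalar objectives. The contrast between a pathwise effect of order $h^{1/2}$ and an averaged effect of order $h$ is familiar from Peng's spike variations [14] and from discretely sampled policies [10].

Closest in method are Alfonsi, Jourdain, and Kohatsu-Higa [1, 2]. They combine transport equations with Malliavin calculus to obtain nearly first-order $W_p$ bounds between the time marginals of an elliptic diffusion and its Euler scheme, for smoother coefficients. We treat a path functional, with Lipschitz data and possibly degenerate noise. Our integration-by-parts weights are of Bismut–Elworthy–Li type [6, 8]. The new step is to telescope them over dyadic time scales, which avoids second derivatives of the data.

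Aussedat [4] studies $W_p$ between a measure on $\mathbb R$ and the average of its two small shifts. That work records that absolutely continuous measures move at a negligible rate, and shows that measures on very porous sets move as fast as atoms along a sequence of scales. Section 4 uses Gaussian counterparts of these phenomena.

## 7 Conclusion

Distributional action gaps can have order $h^{1/2}$ only in the presence of unexplored noise. Otherwise they are at most of order $h$, up to a factor $\sqrt{\log(1/h)}$. Our example for that factor has dimension growing like $\log(1/h)$, and we do not know whether the factor is needed in a fixed dimension. We make no claims about infinite horizons or about the performance of learning algorithms.

## A Formalism of Linearized Returns

### A.1 Conventions

We take $t=0$ and absorb the discount into $r$ and $f$. We also subtract $r(s,x)$ from $r(s,\cdot)$, which shifts all returns by the same constant. Thus $r(s,x)=0$. Without an action argument, $b$ and $\sigma$ denote $b^\pi$ and $\sigma^\pi$.

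We write $\xi=\mathcal O(\alpha)$ if $\|\xi\|_p\le C_p\alpha$ for every $p<\infty$, with $C_p$ depending only on $p,K,\Lambda,T,|x|$. By Hölder's inequality such bounds multiply. They are preserved by conditional expectation.

For $p\ge2$, we use three classical inequalities. They hold in Hilbert spaces, so their constants are dimension-free (see [7] for the martingale inequalities).

- Burkholder–Davis–Gundy (BDG): $\|\int\kappa\,dB\|_p\asymp\|(\int|\kappa|^2ds)^{1/2}\|_p$.
- For martingale differences, $\|\sum_jd_j\|_p^2\le C_p\sum_j\|d_j\|_p^2$.
- For centered Gaussian vectors, $\|Z\|_p\le C_p\|Z\|_2$.

Let $\mathcal F_h$ be a $\sigma$-field independent of the increments of $B$ after time $h$. Let $\mathcal F_s$ be generated by $\mathcal F_h$ and those increments up to time $s$. For $\mathcal F_h$-measurable $Y$, let $X$ follow $\pi$ from $X_h=Y$, and put
$$G(Y)=\int_h^Tr(s,X_s)\,ds+f(X_T).$$
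BDG and Gronwall's inequality give
$$\|G(Y)-G(Y')\|_p\le C\|Y-Y'\|_p\qquad(p\ge2),\tag{A.1}$$
and also $X_s-x=\mathcal O(\sqrt s)$ whenever $Y-x=\mathcal O(\sqrt h)$.

### A.2 Linearization

In this subsection, $b,\sigma,r,f$ are smooth in state with bounded derivatives. For an adapted càdlàg process $M$ on $[h,T]$ that is bounded in every $L^p$, let $U=U[M]$ solve
$$U_s=M_s+\int_h^s\nabla b(v,X_v)U_v\,dv+\int_h^s\big(\nabla\sigma(v,X_v)U_v\big)\,dB_v.$$
Put
$$\mathcal L[M]=\int_h^T\nabla r(s,X_s)U_s\,ds+\nabla f(X_T)U_T.$$
Since $|\nabla b\,U|\le K|U|$ and $|\nabla\sigma\,U|\le K|U|$, BDG and Gronwall's inequality give, for $p\ge2$,
$$\|U_s-M_s\|_p^2\le C\int_h^s\|M_v\|_p^2\,dv,\qquad\|\mathcal L[M]\|_p^2\le C\|M_T\|_p^2+C\int_h^T\|M_v\|_p^2\,dv.\tag{A.2}$$

Define a random row vector $P_s$ by $P_s\xi=\mathcal L[\xi\mathbf 1_{[s,T]}]$ for $\xi\in\mathbb R^n$. By linearity, this identity extends to $\mathcal F_s$-measurable $\xi$. If $M$ is constant on $[s,T]$, uniqueness for the linear equation gives
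$$\mathcal L[M]=\int_h^s\nabla r(v,X_v)U_v\,dv+P_sU_s.\tag{A.3}$$

We use the following standard facts [12, §2.8; 13, §§1.3, 2.2]. The return $G$ is continuously differentiable in $L^p$ with respect to the initial state, with gradient $P_h$. The variables $X_s$ and $G$ are Malliavin differentiable with respect to $B$ on $[h,T]$, with derivatives in every $L^p$, and $D_vG=P_v\sigma(v,X_v)$. For deterministic bounded $k$ and $M=\int_h^\cdot\sigma(v,X_v)k_v\,dv$,
$$\int_h^TD_vX_s\,k_v\,dv=U_s[M],\qquad\int_h^TD_vG\,k_v\,dv=\mathcal L[M].$$
Finally, for $F\in\mathbb D^{1,2}$ and adapted square-integrable $k$,
$$\mathbf E\Big[F\int_h^Tk_v\cdot dB_v\Big]=\mathbf E\int_h^TD_vF\,k_v\,dv.\tag{A.4}$$

## B Proofs

### B.1 The Distributional Action Gap under Exploration

We begin with a one-dimensional form of the continuity-equation estimate [3, Theorem 8.3.1].

**Lemma B.1.** *If $\theta\mapsto G_\theta$ is $C^1$ from $[0,1]$ to $L^p$, then*
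$$W_p(G_0,G_1)\le\sup_\theta\big\|\mathbf E[\partial_\theta G_\theta\mid G_\theta]\big\|_p.$$

*Proof.* Let $N$ be an independent standard normal variable. The CDF of $G_\theta+\epsilon N$ is $\mathbf E\,\Phi((z-G_\theta)/\epsilon)$. It is $C^1$ in $(\theta,z)$, with positive $z$-derivative. By implicit differentiation, its quantile function $z_\theta(\tau)$ satisfies
$$\partial_\theta z_\theta(\tau)=\mathbf E[\partial_\theta G_\theta\mid G_\theta+\epsilon N=z_\theta(\tau)].$$
Conditioning first on $(G_\theta,N)$ and applying Jensen's inequality gives $\|\partial_\theta z_\theta\|_{L^p(0,1)}\le\|\mathbf E[\partial_\theta G_\theta\mid G_\theta]\|_p$. Integrate in $\theta$ and let $\epsilon\downarrow0$. ∎

The main step is that Gaussian noise in explored directions barely moves the law of the return.

**Proposition B.2.** *Let $E$ and $h$ be as in Theorem 3.2. Let $Y,Z$ be independent and $\mathcal F_h$-measurable, with $Y-x=\mathcal O(\sqrt h)$, and with $Z=\mathcal O(\sqrt h)$ a centered Gaussian vector in $E$. Then*
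$$W_p\big(G(Y+Z),G(Y)\big)\le Ch\sqrt{\log(1/h)}.$$
*If $\Pi^\perp\sigma\equiv0$, the bound improves to $Ch$.*

*Proof.* Mollify $b,\sigma,r,f$ in state, at a radius at most $\sqrt h$. This preserves the Lipschitz constants, linear growth, and the condition $\Pi^\perp\sigma\equiv0$ when it holds. It also leaves $|\sigma(s,x)R(s)-\Pi|_{\rm op}\le C\sqrt s$ for $s\ge h$. The returns converge in $L^p$ as the radius vanishes, and our estimates will involve first derivatives only. So we may assume the data are smooth.

Fix $\theta\in[0,1]$, start $X$ from $Y+\theta Z$, and write $G=G(Y+\theta Z)$. Write $\xi\sim\xi'$ if $\mathbf E[\xi\mid G]=\mathbf E[\xi'\mid G]$. Equivalently, $\mathbf E[\varphi'(G)\xi]=\mathbf E[\varphi'(G)\xi']$ whenever $\varphi'\in C_c^\infty(\mathbb R)$. By Lemma B.1, it suffices to bound $\partial_\theta G=P_hZ$ up to this equivalence, uniformly in $\theta$.

**Step 1: Dyadic directions.** Let $s_j=2^jh$ and $I_j=(s_{j-1},s_j]$. Let $L$ be the largest index with $s_L\le T$. Then $2\le L\le C\log(1/h)$, $s_L>T/2$, and $\sum_{j\le L}s_j^{1/4}\le C$. For $w\in E$ and $1\le j\le L$, put
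$$\Gamma_j=\frac1{|I_j|}\int_{I_j}R(v)^\top dB_v,\qquad\Delta_j^w=w\cdot\Gamma_j,\qquad D_j^wF=\frac1{|I_j|}\int_{I_j}D_vF\,R(v)w\,dv.$$
The vector $\Gamma_j$ is centered Gaussian, is independent of $\mathcal F_{s_{j-1}}$, and has covariance at most $\Lambda^2|I_j|^{-1}I$.

Let $h\le s\le s_{j-1}$, and let $w=\mathcal O(\alpha)$ be $E$-valued and $\mathcal F_s$-measurable. By (A.4),
$$\mathbf E[D_j^wF]=\mathbf E[F\Delta_j^w].\tag{B.1}$$
Since $X_v-x=\mathcal O(\sqrt v)$, we have $\sigma(v,X_v)R(v)w=w+\mathcal O(\alpha\sqrt v)$. The process $M$ that drives $D_j^wX$ is therefore $\mathcal O(\alpha)$ throughout. On $[s_j,T]$ it is constant and equal to $w+\mathcal O(\alpha\sqrt{s_j})$. Applying (A.2) to $M$ and to $M-w\mathbf 1_{[s,T]}$ yields
$$\begin{gathered}\Delta_j^w=\mathcal O(\alpha s_j^{-1/2}),\qquad D_j^wG=P_sw+\mathcal O(\alpha\sqrt{s_j})=\mathcal O(\alpha),\\ D_j^wX_v=\mathcal O(\alpha)\ \ (v\ge h),\qquad D_j^wX_v=w+\mathcal O(\alpha\sqrt v)\ \ (v\ge s_j).\end{gathered}\tag{B.2}$$

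Write $Z=\sum_iN_iw_i$, with independent standard normals $N_i$ and deterministic $w_i\in E$ satisfying $\sum_i|w_i|^2\le Ch$. By (B.2), $P_hZ=D_1^ZG+\mathcal O(h)$. By (B.1), followed by Gaussian integration by parts in $N_i$,
$$\mathbf E[\varphi'(G)D_1^ZG]=\sum_i\mathbf E[\varphi(G)N_i\Delta_1^{w_i}]=\theta\sum_i\mathbf E[\varphi'(G)(P_hw_i)\Delta_1^{w_i}].$$
Again by (B.2), $(P_hw_i)\Delta_1^{w_i}=(D_1^{w_i}G)\Delta_1^{w_i}+\mathcal O(|w_i|^2)$. Hence
$$P_hZ\sim\theta\sum_i(D_1^{w_i}G)\Delta_1^{w_i}+\mathcal O(h).$$

Each summand is quadratic in $w_i$. So fix a deterministic unit vector $w\in E$ and drop it from the notation. It remains to prove that
$$(D_1G)\Delta_1\sim\mathcal O(\sqrt L),\quad\text{and that}\quad(D_1G)\Delta_1\sim\mathcal O(1)\ \text{ if }\Pi^\perp\sigma\equiv0.\tag{B.3}$$

**Step 2: Telescoping.** Write $\mathbf E_j=\mathbf E[\,\cdot\mid\mathcal F_{s_j}]$. For $2\le j\le L$, the intervals $I_{j-1}$ and $I_j$ are disjoint, so $D_{j-1}\Delta_j=D_j\Delta_{j-1}=0$. Thus (A.4) gives
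$$\mathbf E_{j-2}[(D_{j-1}F)\Delta_j]=\mathbf E_{j-2}[F\Delta_{j-1}\Delta_j]=\mathbf E_{j-2}[(D_jF)\Delta_{j-1}].\tag{B.4}$$
Taking $F=\varphi(G)$ shows that $(D_{j-1}G)\Delta_j\sim(D_jG)\Delta_{j-1}$. The cross terms in the next sum therefore cancel up to $\sim$, and the remaining terms telescope:
$$(D_1G)\Delta_1\sim(D_LG)\Delta_L+\sum_{j=2}^L(\Delta_{j-1}+\Delta_j)(D_{j-1}G-D_jG).$$
The first term is $\mathcal O(1)$, since $s_L>T/2$. By (A.3) and (B.2),
$$D_{j-1}G-D_jG=P_{s_j}(D_{j-1}X_{s_j}-D_jX_{s_j})+\mathcal O(s_j).$$
Consequently,
$$(D_1G)\Delta_1\sim\sum_{j=2}^LP_{s_j}\xi_j+\mathcal O(1),\qquad\xi_j:=(\Delta_{j-1}+\Delta_j)(D_{j-1}X_{s_j}-D_jX_{s_j}).$$
Each $\xi_j$ is $\mathcal F_{s_j}$-measurable, and it is $\mathcal O(1)$ by (B.2).

**Step 3: Cancellation across scales.** Put $\mu_j=\Delta_j(D_jX_{s_j}-w)=\mathcal O(1)$. Applying (B.4) to the coordinates of $X_{s_j}$ gives
$$\mathbf E_{j-2}\,\xi_j=\mathbf E_{j-2}\big[\Delta_{j-1}D_{j-1}X_{s_j}-\Delta_jD_jX_{s_j}\big].$$
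The increment of $D_{j-1}X$ over $I_j$ is a martingale increment plus a drift term $\mathcal O(s_j)$. Also $\mathbf E_{j-2}\Delta_{j-1}=\mathbf E_{j-2}\Delta_j=0$. Hence
$$\mathbf E_{j-2}[\xi_j-\mu_{j-1}+\mu_j]=\mathcal O(\sqrt{s_j}).$$
Let $\rho_j$ be $\xi_j-\mu_{j-1}+\mu_j$ minus this conditional expectation. Then $\rho_j=\mathcal O(1)$ is $\mathcal F_{s_j}$-measurable, $\mathbf E_{j-2}\rho_j=0$, and
$$\xi_j-\rho_j=\mu_{j-1}-\mu_j+\mathcal O(\sqrt{s_j}).$$
The adapted process $M_s=\sum_{j:\,s_j\le s}(\xi_j-\rho_j)$ is therefore $\mathcal O(1)$, uniformly in $s$. By (A.2), so is $\mathcal L[M]=\sum_jP_{s_j}(\xi_j-\rho_j)$. Thus
$$(D_1G)\Delta_1\sim\sum_{j=2}^LP_{s_j}\rho_j+\mathcal O(1).\tag{B.5}$$

The $\rho_j$ with even index form a martingale difference sequence, as do those with odd index. All partial sums of the $\rho_j$ are therefore $\mathcal O(\sqrt L)$. Applying (A.2) to the process of partial sums proves the first claim in (B.3).

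**Step 4: Removing the logarithm.** Suppose $\Pi^\perp\sigma\equiv0$. Only the drift term then contributes to $\Pi^\perp D_iX_v$, which is consequently $\mathcal O(v)$ for every $i$. It follows from the definitions that $\Pi^\perp\rho_j=\mathcal O(\sqrt{s_j})$.

Fix $2\le j<L$, and put $\rho=\Pi\rho_j$ and $m=\lceil(j+L)/2\rceil$. Then $j<m\le L$ and $s_m\asymp\sqrt{s_j}$. By (A.2) and (B.2),
$$P_{s_j}\rho_j=D_m^\rho G+\mathcal O(\sqrt{s_m}).$$
Since $\mathbf E[\rho\mid\mathcal F_h]=0$, martingale representation gives $\rho=\int_h^{s_j}\kappa_v\,dB_v$. By BDG, $(\int_h^{s_j}|\kappa_v|^2dv)^{1/2}=\mathcal O(1)$. Now use (B.1), then (A.4), noting that $D_v\Gamma_m=0$ for $v\le s_j$:
$$\mathbf E[\varphi'(G)D_m^\rho G]=\mathbf E[\varphi(G)\,\Gamma_m\cdot\rho]=\mathbf E\Big[\varphi'(G)\int_h^{s_j}D_vG\,\kappa_v^\top\Gamma_m\,dv\Big].$$

We bound the last integral by the Cauchy–Schwarz inequality, using two estimates.

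- Applying (A.2) to $\xi\mathbf 1_A\mathbf 1_{[v,T]}$, for $A\in\mathcal F_v$, gives $\mathbf E[|P_v\xi|^p\mid\mathcal F_v]\le C|\xi|^p$ for $\mathcal F_v$-measurable $\xi$. Apply this to the columns of $\sigma(v,X_v)$ and use the conditional Minkowski inequality in $L^{p/2}$. We obtain $\mathbf E[|D_vG|^p\mid\mathcal F_v]\le C|\sigma(v,X_v)|^p$. Hence $(\int_h^{s_j}|D_vG|^2dv)^{1/2}=\mathcal O(\sqrt{s_j})$.
- Given $\mathcal F_{s_j}$, the function $\kappa^\top\Gamma_m$ is a centered Gaussian element of $L^2([h,s_j];\mathbb R^n)$. Its second moment is at most $\Lambda^2|I_m|^{-1}\int|\kappa_v|^2dv$. Hence its norm is $\mathcal O(s_m^{-1/2})$.

Together these give
$$P_{s_j}\rho_j\sim\mathcal O\big(\sqrt{s_m}+\sqrt{s_j/s_m}\big)=\mathcal O(s_j^{1/4}).$$
These bounds are summable, and the term $j=L$ in (B.5) is $\mathcal O(1)$. This proves the second claim in (B.3). ∎

*Proof of Theorem 3.2.* Put $Z^a=\int_0^h\sigma(s,x,a)\,dB_s$ and $Z^\pi=\int_0^h\sigma^\pi(s,x)\,dB_s$. Both are centered Gaussian and $\mathcal O(\sqrt h)$.

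For $\bullet\in\{a,\pi\}$, the state under $\bullet$ satisfies $X_s^\bullet-x=\mathcal O(\sqrt h)$ on $[0,h]$. By BDG and Assumption 2.1,
$$X_h^\bullet=x+Z^\bullet+\mathcal O(h)=x+\Pi Z^\bullet+\mathcal O(h+u_h(a)).\tag{B.6}$$
The reward collected on $[0,h]$ is $\mathcal O(h^{3/2})$, because $r(s,x)=0$. By (A.1), $\zeta_h(a)$ and $\eta$ lie within $C(h+u_h(a))$ of the laws of $G(x+\Pi Z^a)$ and $G(x+\Pi Z^\pi)$, respectively. Proposition B.2 with $Y=x$ compares both of these laws with that of $G(x)$. The triangle inequality finishes the proof. ∎

*Proof of Corollary 3.3.* For part 1, take $E=\mathbb R^n$, $R(s)=\sigma^\pi(s,x)^{-1}$ for $s\le\delta$, and $R(s)=0$ afterwards. Then $\Lambda=\max\{\lambda^{-1},\delta^{-1/2}\}$ works and $\Pi^\perp=0$. So (3.2) applies with $u_h=0$.

For part 2, let $\Sigma(s)$ be the matrix formed by placing the $\sigma(s,x,a)$, $a\in\mathsf A$, side by side. Let $E$ be the range of $\Sigma(0)$. Since $\varepsilon\Sigma(s)\Sigma(s)^\top\preceq\sigma^\pi(s,x)^2$, the matrix $A(s)=\sigma^\pi(s,x)^+\Sigma(s)$ satisfies $\sigma^\pi(s,x)A(s)=\Sigma(s)$ and $|A(s)|_{\rm op}\le\varepsilon^{-1/2}$. With $R(s)=A(s)\Sigma(0)^+$,
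$$\sigma^\pi(s,x)R(s)-\Pi=(\Sigma(s)-\Sigma(0))\Sigma(0)^+=O(\sqrt s).$$
So $E$ is explored. Moreover, $|\Pi^\perp\sigma(s,x,a)|^2\le K^2s$ for every $a$, and $|\Pi^\perp\sigma^\pi(s,x)|^2$ is an average of these quantities. Thus $u_h(a)\le Kh$, and (3.1) applies. ∎

*Proof of Theorem 3.4.* In all three examples, $r=0$.

**Part 1.** Take $b=0$, $\sigma(\cdot,\cdot,0)=\Pi$, $\pi=\delta_0$, and $f(y)=|\Pi^\perp y|$. Then $R=\Pi$ shows that $E$ is $1$-explored. We have $\zeta_h(0)=\eta=\delta_0$, while $\zeta_h(1)$ is the law of $|Z|$ for $Z=\Pi^\perp SB_h$. Since $\mathbf E|Z|^4\le3(\mathbf E|Z|^2)^2$, Hölder's inequality gives $\mathbf E|Z|\ge3^{-1/2}\|Z\|_2=3^{-1/2}u_h(1)$.

**Part 2.** Use coordinates $y_0,\dots,y_L$, and let $I_j=(2^{j-1}h,2^jh]$. Take $b=0$ and
$$\sigma(s,y,a)=\operatorname{diag}\big(\sqrt2\,a,\ |y_0|\mathbf 1_{I_1}(s),\dots,|y_0|\mathbf 1_{I_L}(s)\big),\qquad f(y)=\frac1{\sqrt L}\sum_{j=1}^L|y_j|.$$
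Let $\pi$ be uniform. Then $\sigma^\pi$ is the same matrix with first entry $1$. The intervals are disjoint, so $K=2$ works. The $y_0$-axis is $1$-explored at the origin, and $u_h\equiv0$.

For a scalar Brownian motion $\beta$ and an independent standard normal $N$, put
$$g(v)=\mathbf E\,\|\sqrt v\,N+\beta\|_{L^2(0,1)}.$$
The function $y\mapsto\mathbf E\|y+\beta\|_{L^2(0,1)}$ is even, convex, and unbounded. Hence $u\mapsto g(u^2)$ is convex and nondecreasing on $[0,\infty)$, and it exceeds $g(0)$ for $u>0$. It follows that $g(v')-g(v)\ge c_0(v'-v)$ for $1/2\le v\le v'\le3/2$, with a universal $c_0>0$.

Suppose $a$ is played first. Given the path $X^0$, the coordinate $X^j_1$ is centered Gaussian with standard deviation $\|X^0\|_{L^2(I_j)}$. At the left endpoint of $I_j$, the variable $X^0$ is centered Gaussian with variance $|I_j|+(2a-1)h$. Brownian scaling gives
$$\mathbf E|X_1^j|=\sqrt{2/\pi}\;|I_j|\;g\big(1+(2a-1)h/|I_j|\big).$$
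The difference between $a=1$ and $a=0$ is nonnegative for $j=1$, and it is at least $c_0h$ for $j\ge2$. The expected returns therefore differ by at least $c_0h(L-1)/\sqrt L$. This bounds $\operatorname{gap}_p(h)$ from below.

**Part 3.** Take $b=a$, $\pi=\delta_0$, and $f(y)=y$. Then $\zeta_h(1)$ is the translate of $\zeta_h(0)$ by $h$. ∎

### B.2 Limits of the Distributional Superiority

Let $\nu^\epsilon$ denote the convolution of $\nu$ with $\mathcal N(0,\epsilon^2)$. If $\nu$ has a density $\varrho$, then
$$F_{\nu^\epsilon}(z)-F_\nu(z)=\mathbf E\int_0^{\epsilon N}\big(\varrho(z+u)-\varrho(z)\big)\,du.$$
Continuity of translations in $L^1$ gives $W_1(\nu^\epsilon,\nu)=o(\epsilon)$. Also $W_{2p}(\nu^\epsilon,\nu)\le\epsilon\|N\|_{2p}$. Interpolating the norms of the quantile difference, we obtain
$$W_p(\nu^\epsilon,\nu)=o(\epsilon)\qquad\text{for absolutely continuous }\nu.\tag{B.7}$$

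**Lemma B.3.** *Let $G,S\in L^p$, and let $N$ be standard normal and independent of $(G,S)$. Suppose the law of $G$ has no singular continuous part, and let $\mathcal A$ be its set of atoms. Then $\epsilon^{-1}(F^{-1}_{G+\epsilon SN}-F_G^{-1})$ converges in $L^p(0,1)$, as $\epsilon\downarrow0$, to a function with the law of $\mathbf 1_{\mathcal A}(G)SN$.*

*Proof.* For $\xi\in L^p$, put $\mathcal T_\epsilon\xi=\epsilon^{-1}(F^{-1}_{G+\epsilon\xi}-F^{-1}_G)$. On each interval $(F_G(c-),F_G(c))$ with $c\in\mathcal A$, let $\mathcal T_0\xi$ be the quantile function of $\xi$ given $G=c$, affinely reparametrized. Elsewhere let $\mathcal T_0\xi=0$. Then $\mathcal T_0\xi$ has the law of $\mathbf 1_{\mathcal A}(G)\xi$. Each $\mathcal T_\epsilon$, $\epsilon\ge0$, is $1$-Lipschitz from $L^p$ to $L^p(0,1)$. In proving $\mathcal T_\epsilon(SN)\to\mathcal T_0(SN)$, we may therefore assume that $S$ takes finitely many values.

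Conditionally on each non-null event $\{G\notin\mathcal A,\,S=s\}$, the law of $G$ is absolutely continuous. By (B.7) and the convexity of $W_p^p$ under mixtures,
$$\|\mathcal T_\epsilon(SN)-\mathcal T_\epsilon(\mathbf 1_{\mathcal A}(G)SN)\|_p\to0.$$

It remains to show that $\mathcal T_\epsilon\xi\to\mathcal T_0\xi$ when $\xi$ vanishes on $\{G\notin\mathcal A\}$. By the Lipschitz property, we may assume that $|\xi|\le m$ and that $\xi$ vanishes unless $G\in\{c_1,\dots,c_k\}\subset\mathcal A$.

The function $F_G^{-1}+\epsilon\mathcal T_0\xi$ has the law of $G+\epsilon\xi$. On the sets $\{0<\pm(F_G^{-1}-c_i)<m\epsilon\}$, replace its values by $c_i\pm m\epsilon$. For small $\epsilon$ the result is nondecreasing off a null set, so it is the quantile function of its own law. The modified sets have measure tending to zero, so the modification is $o(\epsilon)$ in $L^p$. Hence $F^{-1}_{G+\epsilon\xi}=F_G^{-1}+\epsilon\mathcal T_0\xi+o(\epsilon)$ in $L^p$. ∎

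*Proof of Theorem 4.1.* The range of $\sigma^\pi(0,x)$ is explored, with $R=\sigma^\pi(0,x)^+$. Let $\mathbf N$ be a standard Gaussian vector independent of $B$. Put
$$Y=x+\sqrt h\,\sigma(0,x,a)\mathbf N,\qquad Z=\sigma^\pi(0,x)B_h.$$
Arguing as for (B.6), and using the regularity in time, we find that $\zeta_h(a)$ is within $Ch$ of the law of $G(Y)$. In the same way, the process that follows $\pi$ from $Y$ at time $0$ reaches $Y+Z+\mathcal O(h)$ at time $h$. Hence $G^\pi(0,Y)=G(Y+Z)+\mathcal O(h)$. Proposition B.2 now gives
$$W_p\big(\zeta_h(a),G^\pi(0,Y)\big)=o(\sqrt h).$$

For $C^1$ data with bounded derivatives, $y\mapsto G^\pi(0,y)$ is Lipschitz into $L^p$, with directional derivatives $\nabla_xG^\pi(0,x)w$ at $x$ [12, §2.8]. Conditioning on $\mathbf N$ and using dominated convergence,
$$G^\pi(0,Y)=G^\pi(0,x)+\sqrt h\,\nabla_xG^\pi(0,x)\,\sigma(0,x,a)\mathbf N+o(\sqrt h)\quad\text{in }L^p.$$
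Given $B$, the coefficient of $\sqrt h$ is centered Gaussian with standard deviation $S=|\nabla_xG^\pi(0,x)\sigma(0,x,a)|$. Lemma B.3 with $\epsilon=\sqrt h$ gives both conclusions. ∎

*Proof of Theorem 4.2.* We first construct a smooth function whose values have a lacunary singular part. Starting from $[0,1]$, remove at step $k\ge1$ the middle open interval of length $4^{-k}$ from each of the $2^{k-1}$ remaining intervals. The resulting Smith–Volterra–Cantor set $\mathcal C$ has measure $1/2$. Under normalized Lebesgue measure on $\mathcal C$, the binary address $(\beta_k)$ of a point consists of independent fair bits.

Put $\ell_k=2^{-k^2}$, $m_k=\sum_{j>k}\ell_j$, and
$$d_k=\ell_k-m_k=m_{k-1}-2m_k\ge\ell_k/2.$$
Fix a smooth probability density on $\mathbb R$ that is positive exactly on $(0,1)$. On each gap of step $k$, place a rescaled copy of it with integral $d_k$. The sum of these bumps is smooth, because $\sum_kd_k4^{ik}<\infty$ for every $i$. Let $\phi$ be its primitive with $\phi(0)=0$.

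Across an interval remaining after step $k$, the function $\phi$ increases by $\sum_{j>k}2^{j-k-1}d_j=m_k$. Since $m_k+d_k=\ell_k$, its value at the point of $\mathcal C$ with address $(\beta_k)$ is $\sum_k\beta_k\ell_k$. On the gaps, $\phi'>0$. Thus $\phi$ maps the uniform law on $[0,1]$ to $\frac12\mu+\frac12\nu$, where $\mu=\operatorname{law}(\sum_k\beta_k\ell_k)$ and $\nu$ is absolutely continuous.

Now take $(t,x)=(0,0)$, $T=\gamma=1$, $\mathsf A=\{0,1\}$, $b=r=0$, and
$$\sigma(\cdot,\cdot,a)=\operatorname{diag}(1,a),\qquad\pi=\delta_0,\qquad f(y)=\phi(\Phi(y_1))+y_2.$$
Then $\eta=\frac12\mu+\frac12\nu$, and $\zeta_h(1)=\eta^\epsilon$ with $\epsilon=\sqrt h$. By (B.7) and the CDF formula for $W_1$, the first absolute moment of $\psi_{h,1/2}(1)$ is
$$\epsilon^{-1}W_1(\eta^\epsilon,\eta)=\tfrac12\epsilon^{-1}W_1(\mu^\epsilon,\mu)+o(1).$$

Fix $c>0$ and take $\epsilon=\ell_k/c$. Replacing $\mu$ by $\mu_k=\operatorname{law}(\sum_{j\le k}\beta_j\ell_j)$ changes $W_1(\mu^\epsilon,\mu)$ by at most $2m_k=o(\epsilon)$. The measure $\mu_k$ is an average of translates of $\frac12(\delta_0+\delta_{\ell_k})$, by points at mutual distance at least $\ell_{k-1}/2$.

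Put $H=\Phi-\mathbf 1_{[0,\infty)}$. After rescaling by $\epsilon$, the quantity $\epsilon^{-1}W_1(\mu_k^\epsilon,\mu_k)$ is the $L^1$ norm of an average of translates of $\frac12(H+H(\cdot-c))$. Their mutual distances tend to infinity, since $\ell_{k-1}/\ell_k\to\infty$. Truncating this integrable function to a compact interval makes the translates disjointly supported for large $k$. So the norms converge to
$$\tfrac12\|H+H(\cdot-c)\|_{L^1}=\sqrt{2/\pi}-2\int_{c/2}^c\Phi(-z)\,dz.$$
Here we used that $\|H\|_{L^1}=\sqrt{2/\pi}$ and that the two summands have opposite signs exactly between $0$ and $c$.

Along $h_k=(\ell_k/c)^2$, the first absolute moment of $\psi_{h_k,1/2}(1)$ therefore tends to
$$\frac1{\sqrt{2\pi}}-\int_{c/2}^c\Phi(-z)\,dz.$$
The second moments are at most $1$. Hence a subsequence converges weakly, and its limit has this first absolute moment. The expression is continuous and nonconstant in $c$, so there are uncountably many distinct limits. ∎
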